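# Generalization error in perceptrons beyond the proportional regime: a uniform replica formula and a criterion for fast rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A teacher perceptron labels $n$ Gaussian inputs of dimension $d$ through an arbitrary channel with finitely many outputs. The replica formula gives the best achievable error when $d\to\infty$ with the channel and $\alpha=n/d$ held fixed. We show that neither has to be fixed. First, we prove a non-asymptotic replica formula for the mutual information. It holds for every channel, every $n$ and every homogeneous prior, and its error term does not involve the dimension. Second, we deduce the minimax error, with its sharp constant, for $n$ up to a stretched exponential in $d$. It decays as $\alpha^{-1/2}$ exactly when the channel has finite Fisher information. Under a bounded variation condition, it decays as $\alpha^{-1}$ exactly when the channel has a jump. For halfspaces it is asymptotic to $0.4417\ldots\,d/n$. Third, for the noiseless teacher, an optimally regularized convex loss reaches the rate $\alpha^{-1}$ if it is monotone, and the rate $\alpha^{-1/2}$ otherwise.

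## 1 Introduction

Learning rates in the teacher-student perceptron are usually computed in two steps. One sends $d\to\infty$ at fixed $\alpha=n/d$, and then expands the resulting equations at large $\alpha$. For a noiseless teacher, Aubin, Krzakala, Lu and Zdeborová [1] obtained in this way $0.4417/\alpha$ for the Bayes estimator, $0.5005/\alpha$ for the max-margin classifier and $0.2405/\sqrt\alpha$ for ridge regression. They asked for a general criterion separating the rates $\alpha^{-1}$ and $\alpha^{-1/2}$.

A more basic problem lies behind this question. The two-step limit says nothing about $n=d^2$, or about a noise level that vanishes with $n$. Classical bounds cover such cases, but lose the constants that distinguish good learners from one another. We prove that the exact theory extends to these cases, and then derive the criterion.

**Synthetic data model —** The teacher is a unit vector $w\in\mathbb R^d$ with prior $\pi$. Given $w$, the samples are independent, with
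$$x_\mu\sim\mathcal N(0,I_d),\qquad y_\mu\sim P(\cdot\mid x_\mu\cdot w).$$
The channel $P$ is any measurable kernel into a finite set $\mathcal Y$. It may depend on $n$ and $d$. We write $D_t$ for the first $t$ samples.

We call $\pi$ *homogeneous* if it is the invariant measure on an orbit of a closed group of orthogonal matrices. Examples are the uniform laws on the sphere, on the rescaled hypercube, on rescaled $k$-sparse sign vectors, and on matrices with prescribed singular values.

**Generalization error —** For a unit vector $\hat w$ computed from $D_n$, set
$$\hat V=1-(\hat w\cdot w)^2,\qquad e_{\rm g}=\tfrac1\pi\arcsin\sqrt{\hat V}.$$
We ignore the orientation of $\hat w$ because the channel may be even. For the sign teacher, $e_{\rm g}$ is the misclassification probability of the better of $\pm\hat w$.

**Related works —** The Bayes learning curve was computed by Opper and Haussler [2]. The closest rigorous work is that of Barbier, Krzakala, Macris, Miolane and Zdeborová [3], who proved the replica formula for a fixed ratio, a fixed channel and an i.i.d. prior. It was extended to a regime of vanishing sparsity in [4]. It has been expanded at large $\alpha$ under label noise [5], and used at high sample rates beyond its proven range [6].

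For general $n$, the error is known up to constants for halfspaces [7], and up to constants or logarithms for logistic and probit teachers [8, 9]. Metric entropy gives general bounds on the mutual information [10]. The link between singularities and fast rates is classical in fixed dimension [11, 12]. What is new here is the exact high-dimensional law and its uniformity in $n$ and in the channel.

Our proof trades samples for a Gaussian observation, as in adaptive interpolation [3, 13]. The use of contact points comes from the Hamilton–Jacobi approach [14, 15]. Our estimator uses a tempered posterior, as in [16].

**Main contributions —** Theorem 2.2 is the uniform replica formula, and Theorem 2.3 converts it into the minimax error. The usual proofs make a small additive error for each sample, which is fatal when $n\gg d$. We replace that step by a two-replica inequality whose error is proportional to the information the samples carry.

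Theorem 3.1 gives the rate criterion in terms of the teacher. Theorem 4.1 gives it in terms of the loss, in the setting of [1].

The exponents in our error terms are not optimized, and the optimal estimator is not claimed to be computationally efficient. Proofs are in the supplementary material (SM).

## 2 Main technical results

The channel enters through one scalar function. For $V\in[0,1]$, let $z=\omega+\sqrt V g$, with independent $\omega\sim\mathcal N(0,1-V)$ and $g\sim\mathcal N(0,1)$. Let $y\sim P(\cdot|z)$, and define
$$\mathcal Z(y,\omega,V)=\mathbb E_g P(y\mid\omega+\sqrt Vg),\qquad \psi(V)=I(z;y\mid\omega)=\mathbb E\log\frac{P(y|z)}{\mathcal Z(y,\omega,V)}.$$
Thus $\psi(V)$ is the information in one label when the pre-activation is already known up to variance $V$.

**Proposition 2.1.** *The function $\psi$ is continuous, nondecreasing and concave, with $\psi(0)=0$. It is differentiable on $(0,1)$, and $2\psi'(0^+)$ is the Fisher information*
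$$J=4\sum_y\mathbb E\big[(\partial_z\sqrt{P(y|z)})^2\big].$$
*Here $J=\infty$ unless the weak derivatives exist and are square integrable.*

Let $Y_s=\sqrt s\,w+\xi$, with $\xi\sim\mathcal N(0,I_d)$ independent of everything else, and put
$$F(t,s)=I(w;D_t,Y_s).$$
The function $F(0,\cdot)$ describes Gaussian denoising under the prior and does not involve the channel.

Call a number $\Lambda$ *admissible* if
$$\Lambda\ge\log(3n|\mathcal Y|)\qquad\text{and}\qquad n\,\psi(e^{-\Lambda})\le1 .$$
Every sufficiently large $\Lambda$ is admissible. For a fixed channel with $\psi(V)=O(V^\gamma)$, $\gamma>0$, one can take $\Lambda=O(\log n)$.

**Theorem 2.2 (Uniform replica formula).** *There is a universal constant $C$ with the following property. Take any $d,n\ge1$, any channel, any homogeneous prior, any admissible $\Lambda$ and any $\sigma\ge0$. Define*
$$R=\inf_{s\ge0}\ \max_{0\le V\le1}\Big\{F(0,\sigma+s)+n\psi(V)-\frac{sV}2\Big\}.$$
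*Then*
$$|F(n,\sigma)-R|\le C\Lambda^2(1+R)^{11/12}.$$

The proof is in SM II and III. At $\sigma=0$, the theorem determines $I(w;D_n)$ with vanishing relative error as soon as $R\gg\Lambda^{24}$. The only quantity that must be large is the information itself.

For the uniform prior on the sphere, the formula reduces to the minimization of
$$\Phi(V)=\alpha\psi(V)+\tfrac12(V-1-\log V),\qquad 0<V\le1 .$$
Let $V^\star$ be a minimizer and $\Phi^\star$ the minimum. Let $V_-$ and $V_+$ be the smallest and largest $V$ with $\Phi(V)\le\Phi^\star+d^{-1/700}$.

**Theorem 2.3 (Optimal error).** *Let $w$ be uniform on the sphere and let $d\to\infty$. The following hold uniformly over all $n$ and all channels for which $\Lambda=d^{1/200}$ is admissible.*

1. *Every estimator satisfies $\hat V\ge(1-o(1))V_-$ with probability $1-o(1)$.*
2. *With $\varrho(x)=(\log x-1+1/x)\mathbf 1_{x>1}$, some estimator satisfies*
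$$\mathbb E\,\varrho(\hat V/V^\star)\le\log(V_+/V_-)+o(1).$$

*In particular, the optimal $\hat V$ is $(1+o(1))V^\star$ in probability if $V_+/V_-\to1$. It is of order $V^\star$ in probability if $V_+/V_-$ stays bounded.*

The proof is in SM IV. Rotating the inputs at random, and rotating the answer back, gives $\hat V$ the same law for every fixed teacher. The theorem therefore also identifies the minimax error.

## 3 Generalization errors

Put $e^\star(\alpha)=\frac1\pi\arcsin\sqrt{V^\star}$. Write $\phi$ and $\mathsf G$ for the standard normal density and distribution function, and $H$ for entropy. If the channel jumps at points $z_j$, with one-sided limits $P_j^\pm$, define
$$A=\sum_j\phi(z_j)\int_{\mathbb R}\Big[H\big(\mathsf G(u)P_j^++\mathsf G(-u)P_j^-\big)-\mathsf G(u)H(P_j^+)-\mathsf G(-u)H(P_j^-)\Big]du .$$
By strict concavity of $H$, we have $A>0$ exactly when there is a jump.

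**Theorem 3.1 (Criterion on the teacher).** *Fix a channel with $\psi(1)>0$, and let $\alpha\to\infty$.*

1. *We have $\sqrt\alpha\,e^\star\to1/(\pi\sqrt J)$. The rate is therefore $\Theta(\alpha^{-1/2})$ if $J<\infty$, and strictly faster otherwise.*
2. *For $0<\gamma\le1$, we have $e^\star=\Theta(\alpha^{-1/(2\gamma)})$ if and only if $\psi(V)=\Theta(V^\gamma)$ as $V\to0$. In particular, the rate is $\Theta(\alpha^{-1})$ if and only if $\psi(V)=\Theta(\sqrt V)$.*
3. *If every $\sqrt{P(y|\cdot)}$ has bounded variation, then $\psi(V)=(A+o(1))\sqrt V$ and $\alpha e^\star\to1/(\pi A)$. The rate is then $\Theta(\alpha^{-1})$ if and only if the channel has a jump.*

*Now let $d\to\infty$ and $n/d\to\infty$ in any way such that $\log n=o(d^{1/200})$. If $\psi(V)=\Theta(V^\gamma)$, the optimal error is of order $e^\star(n/d)$ in probability. If $\psi(V)/V^\gamma$ has a finite positive limit, it is $(1+o(1))\,e^\star(n/d)$.*

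**Halfspaces —** For $y=\operatorname{sign}(z)$, and with $h$ the binary entropy,
$$A=A_0=\phi(0)\int h(\mathsf G(u))\,du\approx0.7206 .$$
The minimax error is thus asymptotic to $d/(\pi A_0n)\approx0.4417\,d/n$. The constant found in [1, 2] by iterated limits holds throughout the range above, for instance at $n=d^{10}$.

**Label noise —** Flipping each label with probability $p<1/2$ preserves the jump. The rate remains $d/n$, with
$$A=\phi(0)\int\big[h(p+(1-2p)\mathsf G(u))-h(p)\big]du .$$

**Intermediate rates —** Take binary labels with $P(1|z)=\frac12+\frac14\operatorname{sign}(z)\min(|z|,1)^a$, where $0<a<\frac12$. Since $P$ stays away from $0$ and $1$,
$$\psi(V)\asymp\mathbb E\operatorname{Var}(P(1|z)\mid\omega)\asymp V^{a+1/2}.$$
The rate is $\alpha^{-1/(1+2a)}$, so every exponent between $1/2$ and $1$ occurs.

**Crossover between the two rates —** Uniformity in the channel lets the noise vanish with $n$.

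**Corollary 3.2.** *Let $y=\operatorname{sign}(z+\sqrt\Delta\,g')$, with $g'$ an independent standard normal. Suppose $d\to\infty$, $\alpha\to\infty$ and $\Delta\to0$ at arbitrary relative speeds, with $\log n=o(d^{1/200})$. Then the optimal error is*
$$\frac{1+o(1)}{\pi A_0\alpha}\left(\frac{1+\sqrt{1+4A_0^2\alpha^2\Delta}}2\right)^{1/2}.$$

The error follows the noiseless law for $\alpha\ll\Delta^{-1/2}$. For $\alpha\gg\Delta^{-1/2}$ it is of order $\Delta^{1/4}\alpha^{-1/2}$.

## 4 Reaching the Bayes rate

We return to the sign teacher and to the estimators of [1], which minimize
$$\sum_\mu\ell\big(y_\mu\,x_\mu\cdot v/\sqrt d\big)+\frac\lambda2\|v\|^2 .$$
Let $e(\alpha,\lambda)$ be their limiting error as $d\to\infty$ at fixed $\alpha$. It is given by the equations of [1], recalled in SM VI.

**Theorem 4.1 (Criterion on the loss).** *Let $\ell:\mathbb R\to\mathbb R$ be convex, bounded below and of at most exponential growth, with $\ell'(0^+)<0$. As $\alpha\to\infty$,*
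$$\inf_{\lambda>0}e(\alpha,\lambda)=\begin{cases}\Theta(\alpha^{-1})&\text{if $\ell$ is nonincreasing,}\\ \Theta(\alpha^{-1/2})&\text{otherwise.}\end{cases}$$

The hinge and logistic losses belong to the first class, as do losses that approach their infimum arbitrarily slowly. The square loss belongs to the second. So does every loss in this family that penalizes large correct margins, however slightly.

---

# Supplementary material

In SM I–IV, $C$ denotes a universal constant that may change from line to line, and $V_0=e^{-\Lambda}$.

## I Definitions and preliminary lemmas

Let $M(t,s)=\mathbb E\|w-\mathbb E[w|D_t,Y_s]\|^2\le1$. We use the following standard facts. The function $F$ is nonnegative, and nondecreasing and concave in each argument. Moreover $\partial_sF=M/2$ [17]. In particular,
$$F(t,s)-F(t',s)\le\frac{t-t'}{t}F(t,s)\quad(t'<t),\qquad sM(t,s)\le2F(t,s).\tag{1}$$

**Proof of Proposition 2.1.** Let $(\omega_t)$ be a standard Brownian motion. Both $\mathcal Z(y,\omega_t,1-t)$ and $\partial_\omega\mathcal Z(y,\omega_t,1-t)$ are martingales on $[0,1)$. The first is bounded and converges to $P(y|\omega_1)$. This gives continuity of $\psi$, and Itô's formula gives
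$$2\psi'(V)=\mathbb E\sum_y(\partial_\omega\mathcal Z)^2/\mathcal Z .$$
The map $(a,b)\mapsto a^2/b$ is convex. By Jensen's inequality, the right side is nonincreasing in $V$ and at most $J$.

As $V\to0$, $\sqrt{\mathcal Z}\to\sqrt P$ locally in $L^2$. Lower semicontinuity of the Dirichlet integral on compact intervals shows that the limit is at least $J$. ∎

We extend $\psi$ by the constant $\psi(1)$ for $V>1$. It remains concave and at most $\log|\mathcal Y|\le\Lambda$, and
$$\min(1,x)\,\psi(V)\le\psi(xV)\le\max(1,x)\,\psi(V).\tag{2}$$

**A floor on the channel.** Replace each label, with probability $e^{-2\Lambda}$, by a uniform one. The data change with probability at most $e^{-\Lambda}$. By Fano's inequality, the old label has entropy at most $C/n$ given the new one. Hence $F$ and $n\psi$ decrease by at most $C$, and $\Lambda$ stays admissible. These changes are absorbed by the error terms of both theorems. In the rest of SM I–IV we therefore assume
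$$P(y|z)\ge e^{-3\Lambda}.\tag{3}$$

**Lemma I.1.** *If $X\le3\Lambda$ and $\mathbb Ee^{-X}\le1$, then for $0\le\zeta\le1$,*
$$\mathbb EX^2\le5\Lambda\,\mathbb EX,\qquad \log\mathbb Ee^{-\zeta X}\le-\zeta(1-5\zeta\Lambda)\,\mathbb EX .$$

*Proof.* Let $f(x)=e^{-x}-1+x$, so that $\mathbb Ef(X)\le\mathbb EX$. The inequality $f(x)\ge x^2/(2+x_+)$ gives the first claim.

Next, $f(\zeta x)\le\zeta^2f(x)$ for $x\le0$, and $f(\zeta x)\le\zeta^2x^2/2$ for $x\ge0$. Hence $f(\zeta X)\le5\Lambda\zeta^2f(X)$. Taking expectations gives the second claim. ∎

**Lemma I.2 (Concentration).** *The information density $\iota=\log\frac{p(D_t,Y_s|w)}{p(D_t,Y_s)}$ has mean $F(t,s)$ and variance at most $7\Lambda F(t,s)$.*

*Proof.* By homogeneity, the law of $\iota$ given $w$ does not depend on $w$. It suffices to bound the conditional variance, which we tensorize over $\xi$ and the $t$ samples.

We have $\nabla_\xi\iota=\sqrt s\,(w-\mathbb E[w|D_t,Y_s])$. By the Gaussian Poincaré inequality and (1), $\xi$ contributes at most $sM\le2F$.

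Deleting sample $\mu$ changes $\iota$ by
$$X=\log\frac{P(y_\mu|x_\mu\cdot w)}{p(y_\mu|x_\mu,\text{other observations})}.$$
By (3), Lemma I.1 applies to $X$. Also $\mathbb EX=F(t,s)-F(t-1,s)\le F/t$. The samples therefore contribute at most $5\Lambda F$ in total. ∎

**Lemma I.3 (Strong converse).** *Let $B=(D_t,Y_s)$ and $\tau>0$, and put $\Delta=F(t,s+\tau)-F(t,s)$. Let $m'\in\mathbb R^d$ be computed from $B$ and independent randomness. Then for $a>0$,*
$$\mathbb P\Big(\frac\tau2\|w-m'\|^2\le\Delta-a\Big)\le\frac{C\Lambda\,(1+F(t,s+\tau))}{a^2}.$$

*Proof.* Observe $Y'=\sqrt\tau w+\xi'$ with fresh noise, and let $j=\log\frac{p(Y'|w)}{p(Y'|B)}$. This is a difference of two information densities. It has mean $\Delta$ and variance at most $C\Lambda F(t,s+\tau)$.

Writing $p(\cdot|m')$ for the density of $\mathcal N(\sqrt\tau m',I_d)$, we have
$$j=\frac\tau2\|w-m'\|^2+\sqrt\tau\,\xi'\cdot(w-m')+\log\frac{p(Y'|m')}{p(Y'|B)}.$$
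On the event in the statement, either $j\le\Delta-a/3$ or one of the last two terms is at least $a/3$. On that event the Gaussian term has conditional variance at most $2\Delta$. The exponential of the last term has mean one. Chebyshev's and Markov's inequalities finish the proof. ∎

For unit vectors $w,e$ and a kernel $q(y|u)$, define
$$\mathcal K(w;e,q)=\mathbb E_{x,y|w}\log\frac{P(y|x\cdot w)}{q(y|x\cdot e)} .$$

**Lemma I.4 (A small family of predictors).** *There is a set $\mathcal Q$ of at most $e^{2\Lambda}$ kernels, all at least $e^{-3\Lambda}$, with the following property. For all $w,e$, with $V=1-(w\cdot e)^2$,*
$$\psi(V)\le\min_{q\in\mathcal Q}\mathcal K(w;e,q)\le\psi(V)+C/n .$$

*Proof.* Put $c=w\cdot e$ and $u=x\cdot e$. The true law of $y$ given $u$ is $\mathcal Z(y,cu,V)$. This gives the lower bound for every kernel.

For the upper bound, let $u'=\sqrt{1-V_0}\,u+\sqrt{V_0}\,g'$ with a fresh standard normal $g'$. Its correlation with $x\cdot w$ is $c'=c\sqrt{1-V_0}$. Round $c'$ toward zero to a multiple $\bar c$ of $V_0/n$, and set
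$$q(y|u)=\mathbb E_{g'}\mathcal Z(y,\bar cu',1-\bar c^2).$$
There are at most $3n/V_0\le e^{2\Lambda}$ such kernels. Jensen's inequality and data processing give
$$\mathcal K\le\psi(1-c'^2)+\mathbb E\,\mathrm{KL}\big(\mathcal N(c'u',1-c'^2)\,\|\,\mathcal N(\bar cu',1-\bar c^2)\big).$$
The first term is at most $\psi(V)+\psi(V_0)\le\psi(V)+1/n$. Both variances in the second term are at least $V_0$, so that term is at most $C/n^2$. ∎

## II Upper bound in Theorem 2.2

Throughout SM II and III, put $N=1+R$.

**One block.** For $t+b\le n$, we claim that
$$F(t+b,s)-F(t,s)\le b\,\psi(M(t,s))+C\Lambda.\tag{4}$$
Let $m=\mathbb E[w|D_t,Y_s]$ and $e=m/\|m\|$, with $e$ arbitrary if $m=0$. Then $1-(w\cdot e)^2\le\|w-m\|^2$.

The left side of (4) is the expected log-ratio between the likelihood of the new labels and their Bayesian predictive law. Replacing the predictive law by
$$|\mathcal Q|^{-1}\sum_{q\in\mathcal Q}\prod_\mu q(y_\mu|x_\mu\cdot e)$$
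can only increase it. Lemma I.4 and concavity of $\psi$ now give (4).

**Summing the blocks.** Choose $r>0$ with
$$F(0,\sigma+r)+\max_V\{n\psi(V)-rV/2\}\le N .$$
Set $\theta=N^{-1/4}$, $K=\lceil N^{3/4}\rceil$, $t_k=\lfloor kn/K\rfloor$ and $a_k=1-k/K$. For $a\ge0$ define
$$\Gamma_k(a)=\frac1\theta\int_\theta^{2\theta}F(t_k,\sigma+(a+u)r)\,du .$$
Then $\Gamma_k'=r\bar M_k/2$, where $\bar M_k$ is the same average of $M$. By concavity of $F$ in $s$,
$$-\Gamma_k''(a)\le\frac r{2\theta}M(t_k,\sigma+\theta r)\le\frac{F(t_k,\sigma+\theta r)}{\theta^2}\le\frac{\Gamma_K(0)}{\theta^2}.$$

Average (4) over $u$, and apply Taylor's formula between $a_{k+1}$ and $a_k$. With $\bar M=\bar M_k(a_{k+1})$, this gives
$$\Gamma_{k+1}(a_{k+1})-\Gamma_k(a_k)\le\frac1K\Big(n\psi(\bar M)-\frac{r\bar M}2\Big)+C\Lambda+\frac{\Gamma_K(0)}{2K^2\theta^2}.$$
Concavity also gives $\Gamma_0(1)\le(1+2\theta)F(0,\sigma+r)$. Summing over $k$, we obtain
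$$(1-\theta/2)\,\Gamma_K(0)\le(1+2\theta)N+CK\Lambda .$$
Since $F(n,\sigma)\le\Gamma_K(0)$, it follows that $F(n,\sigma)\le R+C\Lambda N^{3/4}$. ∎

## III Lower bound in Theorem 2.2

We prove that $F(n,\sigma)\ge N-C\Lambda^{13/12}N^{11/12}$. This is trivial unless $N\ge C_0\Lambda^{13}$, where $C_0$ is as large a constant as we wish. Set
$$\theta=(\Lambda/N)^{1/6},\qquad\eta=\sqrt\theta\,N,\qquad\kappa=\theta^{5/2}.$$
Then $\theta$ is small, $\eta\ge4$, $3\eta\Lambda\le N$, and
$$\kappa N=\theta^2\eta,\qquad\sqrt{\Lambda N}=\sqrt\theta\,\kappa N.\tag{5}$$

### III.1 The interpolation

Define
$$W_t(s)=\max_{V>0}\Big\{(n-t)\psi(V)+\frac\eta2\log V-\frac{sV}2\Big\},$$
$$U(t)=\min_{0<s\le4\eta/V_0}\big\{F(t,\sigma+s)+W_t(s)\big\}.$$
The minimum is attained because $W_t(s)\to\infty$ as $s\to0$.

Evaluating the maximand at $V+V_0$ shows that, for $s\le4\eta/V_0$,
$$W_t(s)\ge\max_{0\le V\le1}\{(n-t)\psi(V)-sV/2\}-3\eta\Lambda\ge-3\eta\Lambda.\tag{6}$$
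Hence $U(0)\ge R-3\eta\Lambda$. At the other end, taking $s=\eta$ and using $M\le1$ gives $U(n)\le F(n,\sigma)$.

It remains to show that $U$ almost never decreases.

**Lemma III.1.** *If $0<t-t'\le\kappa t$ and $U(t)\le N$, then $U(t)\ge U(t')-C\sqrt\theta\,\kappa N$.*

Assume the lemma, and use the grid
$$t_1=\min(n,\lceil1/\kappa\rceil),\qquad t_{k+1}=\min(n,t_k+\lfloor\kappa t_k\rfloor).$$
It reaches $n$ in at most $C\Lambda/\kappa$ steps. At each step, $\min(U,N)$ decreases by at most $C\sqrt\theta\kappa N$. Since $\psi\le\Lambda$, we also have
$$U(t_1)\ge U(0)-t_1\Lambda\ge U(0)-2\eta\Lambda .$$
Altogether $F(n,\sigma)\ge N-C\Lambda\sqrt\theta N$, which is the desired bound.

### III.2 Proof of Lemma III.1

Let $s$ attain $U(t)$, and let $V$ attain $W_t(s)$. Put
$$b=t-t',\qquad\beta=b\psi(V),\qquad I_b=F(t,\sigma+s)-F(t',\sigma+s).$$
By (6), $F(t,\sigma+s)\le2N$. By (1), $I_b\le2\kappa N$. The main task is to show that $I_b$ is not much smaller than $\beta$.

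**Step 1: regularity at the contact point.** For some supergradient $\psi'\in[0,\psi(V)/V]$ of $\psi$ at $V$,
$$s=2(n-t)\psi'+\eta/V.\tag{7}$$
By concavity, the maximand of $W_t(s)$ at the point $xV$ is therefore at most
$$W_t(s)+\frac\eta2(\log x-x+1).$$
For $p<\eta/2$ we have
$$\max_{x>0}\Big\{\frac\eta2(\log x-x+1)+px\Big\}=-\frac\eta2\log\Big(1-\frac{2p}\eta\Big).$$
Together with (2), this yields
$$W_t(s+u)\le W_t(s)-\frac\eta2\log\Big(1+\frac{uV}\eta\Big)\qquad\text{for }u>-\eta/V,\tag{8}$$
$$W_{t'}(s)\le W_t(s)+\beta+2\beta^2/\eta\qquad\text{if }\beta\le\eta/4.$$
The second inequality implies
$$U(t)-U(t')\ge I_b-\beta-2\beta^2/\eta\qquad\text{if }\beta\le\eta/4.\tag{9}$$

If $V\le V_0$, then $\beta\le1$ and (9) proves the lemma. Assume from now on that $V>V_0$. Then (7) gives
$$\eta/V\le s\le(2+\eta)/V_0\le2\eta/V_0 .$$

Put $\tau=\theta\eta/V\le\theta s$. Both $s+\tau$ and $s-\tau$ are allowed in the minimum defining $U(t)$. Minimality of $s$ and (8) give
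$$F(t,\sigma+s+\tau)-F(t,\sigma+s)\ge\frac{\tau V}2(1-\theta),\tag{10}$$
$$F(t,\sigma+s)-F(t,\sigma+s-\tau)\le\frac{\tau V}2(1+\theta).\tag{11}$$

**Step 2: the error concentrates at $V$.** Let
$$B=(D_t,Y_{\sigma+s}),\qquad B'=(D_{t'},Y_{\sigma+s}),\qquad m=\mathbb E[w|B'].$$
By concavity in $s$, followed by (1), (11) and (5),
$$\mathbb E\|w-m\|^2\le\frac2\tau\big[F(t',\sigma+s)-F(t',\sigma+s-\tau)\big]\le V(1+\theta)+\frac{4\kappa N}\tau=V(1+5\theta).\tag{12}$$

Concavity also gives $F(t,\sigma+s+\tau)\le4N$. Apply Lemma I.3 with $a=\kappa N$, and use (10) and (5). Every randomized function $m'$ of $B$ satisfies
$$\mathbb P\big(\|w-m'\|^2\le V(1-3\theta)\big)\le C\theta.\tag{13}$$

Taking $m'=m$ and comparing with (12), we get
$$\mathbb E\big(\|w-m\|^2/V-1+3\theta\big)_+\le C\theta .$$
Thus $\|w-m\|^2=V(1+O(\theta))$ with probability at least $0.98$.

**Step 3: two replicas have almost orthogonal errors.** Put $w_1=w$. Draw $w_2$ from the posterior given $B$, conditionally independently of $w_1$. The pairs $(w_1,B)$ and $(w_2,B)$ have the same law. Let $e=m/\|m\|$, arbitrary if $m=0$.

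Apply (13) to $w_1$ with $m'=m\pm\sqrt\theta(w_2-m)$. Apply it to both replicas with $m'=m\pm\sqrt{\theta V}e$. Expanding the squares and using Step 2, we find that with probability at least $0.9$, for $a=1,2$,
$$\|w_a-m\|^2=V(1+O(\theta)),\qquad|(w_a-m)\cdot e|\le C\sqrt{\theta V},$$
$$|(w_1-m)\cdot(w_2-m)|\le C\sqrt\theta\,V .$$

Write $w_a=c_ae+\sqrt{V_a}\,v_a$, with $v_a\perp e$ a unit vector. Since $m$ is parallel to $e$, there is $\delta=C\sqrt\theta$ such that the event
$$\mathcal E=\big\{|V_a/V-1|\le C\theta\ \ (a=1,2),\quad|v_1\cdot v_2|\le\delta\big\}$$
has probability at least $0.9$. This event is determined by $(w_1,w_2,B')$.

**Step 4: the two-replica inequality.** Let $(X,\mathbf y)$ be the $b$ samples in $B$ that are not in $B'$. With products taken over this block, define
$$L_a=\prod_\mu P(y_\mu|x_\mu\cdot w_a),\qquad Z_a=\prod_\mu\mathcal Z(y_\mu,c_a\,x_\mu\cdot e,V_a),$$
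$$i_a=\log\frac{L_a}{Z_a},\qquad j=\log\frac{L_2}{p(\mathbf y|X,B')}.$$
We claim that
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\exp\Big(\frac{i_2-\delta i_1}{1+\delta}-j\Big)\Big]\le1.\tag{14}$$

Let $\pi'$ be the posterior given $B'$. Given $B'$, the law of $(w_1,w_2,X,\mathbf y)$ has density $L_1L_2/p(\mathbf y|X,B')$. The reference measure is the product of $\pi'\otimes\pi'$, the Gaussian law of $X$, and counting measure on $\mathbf y$.

Multiplying this density by $e^{-j}$ leaves $L_1=Z_1e^{i_1}$. So the conditional expectation in (14) equals
$$\iint_{\mathcal E}\pi'(dw_1)\pi'(dw_2)\sum_{\mathbf y}\mathbb E_X\Big[Z_1\,e^{i_1/(1+\delta)}e^{i_2/(1+\delta)}\Big].$$

Fix $w_1,w_2,\mathbf y$ and $Xe$. Then $Z_1$ is fixed, and $e^{i_a}$ is a function of $Xv_a$ with mean one. The vectors $Xv_1$ and $Xv_2$ are standard Gaussian, with correlation $v_1\cdot v_2$.

Gaussian hypercontractivity [18] states that
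$$\mathbb E[f_1(G_1)f_2(G_2)]\le\|f_1\|_{1+\delta}\|f_2\|_{1+\delta}$$
when the correlation of $G_1$ and $G_2$ is at most $\delta$ in absolute value. Hence the product of the two exponentials has conditional mean at most one. Since $\sum_{\mathbf y}Z_1=1$, this proves (14).

**Step 5: conclusion.** Given $(w_a,B')$, the variable $i_a$ is a sum of $b$ independent terms with mean $\psi(V_a)$. By Lemma I.1, its variance is at most $5\Lambda b\psi(V_a)$. On $\mathcal E$, (2) gives $b\psi(V_a)=\beta(1+O(\theta))$.

The variable $j$ has the law of a difference of two information densities. By Lemma I.2, it has mean $I_b$ and variance at most $C\Lambda N$.

Apply Chebyshev's inequality to $i_1$, $i_2$ and $j$, and Markov's inequality to (14). With positive probability, all of the following hold:
$$|i_a-\beta|\le C\theta\beta+C\sqrt{\Lambda\beta},\qquad|j-I_b|\le C\sqrt{\Lambda N},\qquad j\ge\frac{i_2-\delta i_1}{1+\delta}-5 .$$
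We have $\sqrt{\Lambda\beta}\le\sqrt\theta\beta+\Lambda/\sqrt\theta$ and $\Lambda/\sqrt\theta\le\sqrt{\Lambda N}$. Using (5), we obtain the deterministic inequality
$$I_b\ge(1-C\sqrt\theta)\beta-C\sqrt\theta\,\kappa N .$$

Since $I_b\le2\kappa N$, this forces $\beta\le C\kappa N=C\theta^2\eta\le\eta/4$. Substituting into (9) proves the lemma, and with it Theorem 2.2. ∎

## IV Proof of Theorem 2.3

Here $\Lambda=d^{1/200}$. Put $\varepsilon=d^{-1/700}$ and $\varepsilon_0=d^{-1/15}$. Note that $\Phi^\star\le\Phi(V_0)\le\Lambda$.

### IV.1 The formula on the sphere

We first show that
$$\frac{d-1}2\log(1+s/d)\le F(0,s)\le\frac d2\log(1+s/d).\tag{15}$$
The upper bound is the Gaussian capacity bound.

For the lower bound, write $G\sim\mathcal N(0,I_d/d)$ as $\|G\|w$, and observe $\sqrt sG+\xi$. The total information is $\frac d2\log(1+s/d)$. The information about $\|G\|$ is at most $\frac12\log(1+s/d)$, even if $w$ is given, because $\operatorname{Var}\|G\|\le1/d$. The remainder is $\mathbb EF(0,s\|G\|^2)\le F(0,s)$, by concavity.

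Next use the two identities
$$\log(1+x)=\min_{0<V\le1}\{V(1+x)-1-\log V\},$$
$$\inf_{r\ge0}\max_{0\le V'\le1}\{\alpha\psi(V')-r(V'-V)/2\}=\alpha\psi(V).$$
The second holds because $\psi$ is concave and nondecreasing. With (15) and Theorem 2.2, they give
$$\Big|\frac1dF(n,dr)-\min_V\Big\{\Phi(V)+\frac{rV}2\Big\}\Big|\le C\Lambda^3d^{-1/12}\le\varepsilon_0\tag{16}$$
for large $d$, whenever the minimum is at most $2\Lambda$. The same holds for smaller sample sizes, with the corresponding potential.

### IV.2 No estimator beats $V_-$

Take $r=\varepsilon/V_-$. For $V\ge V_-$ we have $rV/2\ge\varepsilon/2$, and for $V<V_-$ we have $\Phi(V)>\Phi^\star+\varepsilon$. The minimum in (16) thus lies between $\Phi^\star+\varepsilon/2$ and $\Phi^\star+2\varepsilon$. Hence
$$F(n,dr)-F(n,0)\ge d(\varepsilon/2-2\varepsilon_0).$$

Put $v=V_-(1-6\varepsilon_0/\varepsilon)$. Lemma I.3, with $a=d\varepsilon_0$, shows that every estimator $m'$ satisfies
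$$\mathbb P(\|w-m'\|^2\le v)\le C\Lambda^2/(d\varepsilon_0^2)\le d^{-1/2}.$$
If $\hat V\le v$, then one of the two estimators $m'=\pm\sqrt{1-v}\,\hat w$ has $\|w-m'\|^2\le v$. This proves part 1, with failure probability $O(d^{-1/2})$.

### IV.3 An estimator that reaches $V^\star$

We first build a predictor that uses side information. We then remove the side information with a small validation set.

Set aside $b=\lceil\kappa n\rceil$ samples, where now $\kappa=d^{-1/150}$. Let $D'$ be the other $n_1=n-b$ samples, and let $V_1$ minimize their potential $\Phi_1\le\Phi$. Since $b\le2\kappa n_1+2$,
$$\Phi(V_1)=\Phi_1(V_1)+\frac bd\psi(V_1)\le(1+2\kappa)\Phi^\star+\frac{2\Lambda}d\le\Phi^\star+\varepsilon.\tag{17}$$
In particular $V_1\le V_+$.

**With side information.** Take $s=d\sqrt{\varepsilon_0}/V_1$. By (16) and concavity in $s$,
$$I(w;Y_s|D')\le d(\sqrt{\varepsilon_0}/2+2\varepsilon_0),\qquad M(n_1,s)\le V_1(1+4\sqrt{\varepsilon_0}).$$
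Let $e$ be the direction of $\mathbb E[w|D',Y_s]$, and let $q\in\mathcal Q$ minimize $\mathcal K(w;e,q)$. By Lemma I.4 and (2), the pair $\mathsf h=(e,q)$ satisfies
$$\mathbb E\mathcal K(w;\mathsf h)\le(1+4\sqrt{\varepsilon_0})\psi(V_1)+C/n,\qquad I(w;\mathsf h|D')\le Cd\sqrt{\varepsilon_0}.\tag{18}$$

**Without side information.** Let $\nu$ be the law of $\mathsf h$ given $D'$, which the learner knows. Put $\zeta=d^{-1/75}$. The estimator draws $(\hat w,\hat q)$ from
$$\hat\nu(de,dq)\propto\nu(de,dq)\prod_\mu q(y_\mu|x_\mu\cdot e)^\zeta ,$$
where the product runs over the validation samples.

Let
$$S(e,q)=\sum_\mu\log\frac{P(y_\mu|x_\mu\cdot w)}{q(y_\mu|x_\mu\cdot e)}.$$
By the Gibbs variational principle, $\hat\nu$ minimizes
$$\mathcal G(\rho)=\zeta\int S\,d\rho+\mathrm{KL}(\rho\|\nu)$$
over probability measures $\rho$. Comparing with the law of $\mathsf h$ given $(D',w)$ gives
$$\mathbb E\mathcal G(\hat\nu)\le\zeta b\,\mathbb E\mathcal K(w;\mathsf h)+I(w;\mathsf h|D').$$

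In the other direction, put $\zeta'=\zeta(1-5\zeta\Lambda)$. The same principle gives
$$\zeta'b\int\mathcal K\,d\hat\nu-\mathcal G(\hat\nu)\le\log\int e^{\zeta'b\mathcal K-\zeta S}\,d\nu .$$
By Jensen's inequality and Lemma I.1, the right side has nonpositive expectation. Moreover $\mathcal K(w;\hat w,\hat q)\ge\psi(\hat V)$. Combining these facts with (18),
$$(1-5\zeta\Lambda)\,\alpha\mathbb E\psi(\hat V)\le(1+4\sqrt{\varepsilon_0})\,\alpha\psi(V_1)+\frac Cd+\frac{C\sqrt{\varepsilon_0}}{\zeta\kappa}.$$
Now $\alpha\psi(V_1)\le2\Lambda$, and each of $\zeta\Lambda^2$, $\Lambda\sqrt{\varepsilon_0}$ and $\sqrt{\varepsilon_0}/(\zeta\kappa)$ tends to zero. Therefore
$$\alpha\mathbb E\psi(\hat V)\le\alpha\psi(V_1)+o(1).$$

**From $\psi(\hat V)$ to $\hat V$.** Put $T=2\alpha(\psi(\hat V)-\psi(V^\star))$. The last bound and (17) give
$$\mathbb ET\le\log(V_+/V^\star)+o(1).$$
On the other hand, $\Phi(\hat V)\ge\Phi^\star$ means that
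$$T\ge\log(\hat V/V^\star)-(\hat V-V^\star).$$
There are three cases.

- If $\hat V>V^\star$, then $T\ge\varrho(\hat V/V^\star)$, because $\hat V\le1$.
- If $v<\hat V\le V^\star$, then $T\ge-\log(V^\star/V_-)-o(1)$.
- The remaining event has probability $O(d^{-1/2})$, and on it $T\ge-2\Lambda$.

Taking expectations proves part 2. ∎

## V Large $\alpha$ behaviour

### V.1 Proof of Theorem 3.1

For every fixed $V$ we have $\alpha\psi(V^\star)\le\Phi(V)$. Hence $\psi(V^\star)\to0$, and so $V^\star\to0$. For large $\alpha$, stationarity reads
$$2\alpha V^\star\psi'(V^\star)=1-V^\star.\tag{19}$$

**Part 1.** By (19) and Proposition 2.1, $\alpha V^\star\to1/J$.

**Part 2.** Suppose that $V^\star\asymp\alpha^{-1/\gamma}$. Then (19) gives $\psi'(V^\star)\asymp(V^\star)^{\gamma-1}$. Every small $V$ lies between two values of $V^\star$ with bounded ratio. Since $\psi'$ is monotone, $\psi'(V)\asymp V^{\gamma-1}$, and integration gives $\psi(V)\asymp V^\gamma$.

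Conversely, suppose that $\psi(V)\asymp V^\gamma$, and write $V=x\alpha^{-1/\gamma}$. Up to a constant independent of $x$,
$$\Phi=\Theta(x^\gamma)-\tfrac12\log x+O(1).$$
All near-minimizers thus have $x$ in a fixed compact subset of $(0,\infty)$. Hence $V_\pm\asymp\alpha^{-1/\gamma}$.

If moreover $\psi(V)\sim aV^\gamma$, the shifted potential converges locally uniformly to $ax^\gamma-\frac12\log x$. This function has a unique minimizer, so
$$V_-\sim V_+\sim V^\star\sim(2\gamma a\alpha)^{-1/\gamma}\qquad(d,\alpha\to\infty).\tag{20}$$
In both cases, $\log n=o(d^{1/200})$ makes $d^{1/200}$ admissible. Theorem 2.3 then gives the statements about joint limits.

**Part 3.** Write $\operatorname{Ent}(X)=\mathbb EX\log X-\mathbb EX\log\mathbb EX$. Then $\psi(V)=\sum_y\mathbb E_\omega T_y(\omega)$, where
$$T_y(\omega)=\operatorname{Ent}_g f(\omega+\sqrt Vg)^2,\qquad f=\sqrt{P(y|\cdot)}.$$

For every constant $a\ge0$ we have $\operatorname{Ent}(f^2)\le C\|f-a\|_4^2$. To see this, start from
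$$\operatorname{Ent}(f^2)\le\mathbb E[f^2\log(f^2/c^2)-f^2+c^2],\qquad c=a+\|f-a\|_4,$$
and apply $u^2\log u^2-u^2+1\le C[(u-1)^2+(u-1)^4]$ with $u=f/c$.

Take $a=f(\omega)$, and let $|Df|$ be the variation measure of $f$. Minkowski's inequality and the Gaussian tail bound give
$$T_y(\omega)\le Ck(\omega)^2,\qquad k(\omega)=\int e^{-(t-\omega)^2/(8V)}\,|Df|(dt),\qquad\int k\,d\omega=O(\sqrt V).$$

Fix $\epsilon>0$ and $L>0$, and consider the finitely many jumps of $f$ larger than $\epsilon$. At distance more than $L\sqrt V$ from all of them,
$$k\le\epsilon+O(e^{-L^2/8})+o(1)$$
uniformly as $V\to0$. That region contributes $O(\epsilon+e^{-L^2/8})\sqrt V$ to $\psi$.

Near a jump $z_j$, substitute $\omega=z_j+u\sqrt V$ with $|u|\le L$. The variable $P(y|\omega+\sqrt Vg)$ converges to $P_j^\pm(y)$ with probabilities $\mathsf G(\pm u)$. Apply dominated convergence, let $L\to\infty$ and $\epsilon\to0$, and sum over $y$. This gives $\psi(V)/\sqrt V\to A$.

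If $A>0$, then (20) gives $\sqrt{V^\star}\sim1/(A\alpha)$. If $A=0$, then (19) gives
$$1-V^\star\le2\alpha\psi(V^\star)=o(\alpha\sqrt{V^\star}),$$
so $\alpha e^\star\to\infty$. ∎

### V.2 Proof of Corollary 3.2

Let $\psi_0$ be the function $\psi$ of the sign channel. The noisy channel has
$$\psi(V)=\psi_0\Big(\frac{V+\Delta}{1+\Delta}\Big)-\psi_0\Big(\frac\Delta{1+\Delta}\Big)\le\psi_0(V),$$
so $d^{1/200}$ is admissible. By Theorem 3.1 and monotonicity of $\psi_0'$, we have $2\psi_0'(V)\sim A_0/\sqrt V$ as $V\to0$. Also $2\psi_0'(1^-)=2/\pi>0$.

Put $\chi(V)=A_0\alpha V/\sqrt{V+\Delta}$. Then
$$2V\Phi'(V)=c(V)\chi(V)-1+V,$$
where $c(V)$ is bounded away from $0$ and $\infty$, and tends to $1$ as $V+\Delta\to0$.

The equation $\chi=1$ has the solution
$$\tilde V=\frac{1+\sqrt{1+4A_0^2\alpha^2\Delta}}{2A_0^2\alpha^2}\longrightarrow0 .$$
We have $\chi(x\tilde V)\ge\sqrt x$ for $x\ge1$, and $\chi(x\tilde V)\le\sqrt x$ for $x\le1$. Integrating $\Phi'$ gives $V_\pm\sim\tilde V$, and Theorem 2.3 applies. ∎

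## VI Convex losses: proof of Theorem 4.1

Normalize $\inf\ell=0$. In this section, constants depend on $\ell$.

**The equations of [1].** Let $\mathcal M_\tau$ and $\mathcal P_\tau$ be the Moreau envelope and the proximal map of $\ell$. Let $g,s$ be independent standard normals, and put
$$\omega=\delta g+\mu|s|,\qquad u_\tau(t)=(\mathcal P_\tau(t)-t)/\tau .$$
By [1, Theorem 2.2], $e(\alpha,\lambda)=\frac1\pi\arctan(\delta/\mu)$, where $(\mu,\delta)$ is the unique minimizer of
$$\mathcal L=\frac\lambda2(\mu^2+\delta^2)+\sup_{\tau>0}\Big\{\alpha\mathbb E\mathcal M_\tau(\omega)-\frac{\delta^2}{2\tau}\Big\}.$$
With $u=u_\tau(\omega)$, the fixed point equations of that theorem read
$$\lambda\mu=\alpha\mathbb E[|s|u],\qquad\delta(\lambda-1/\tau)=\alpha\mathbb E[gu],\qquad\delta^2=\alpha\tau^2\mathbb Eu^2 .$$

Gaussian integration by parts gives
$$\mathbb E[gu]=\delta\,\mathbb Eu_\tau'(\omega),\qquad\mathbb E[|s|u]=\mu\,\mathbb Eu_\tau'(\omega)+\sqrt{2/\pi}\,\mathbb Eu_\tau(\delta g).$$
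We have $\delta>0$, because $u_\tau$ is positive near zero. Eliminating $\lambda$, we get
$$\mu=\alpha\tau\sqrt{2/\pi}\;\mathbb Eu_\tau(\delta g),\qquad\frac\delta\mu=\sqrt{\frac\pi{2\alpha}}\;\frac{\|u\|_2}{\mathbb Eu_\tau(\delta g)}.\tag{21}$$
At the solution we also have
$$\mathbb E(\mathcal P_\tau(\omega)-\omega)^2=\frac{\delta^2}\alpha,\qquad\mathcal L=\frac\lambda2(\mu^2+\delta^2)+\alpha\mathbb E\ell(\mathcal P_\tau(\omega))\le\alpha\ell(0).\tag{22}$$

We use the standard facts $-u_\tau(t)\in\partial\ell(\mathcal P_\tau(t))$ and $|u_\tau|\le|\ell'|$. Fix $a>0$ with $\ell'(2a^+)<0$. Note that
$$\mathbb P(\omega\le a)\ge\mathbb P(g\le0,\ \mu|s|\le a)\ge c/(1+\mu).\tag{23}$$

**Monotone losses.** The lower bound $c/\alpha$ follows from Theorems 2.3 and 3.1. For the upper bound, note that $\delta$ is continuous in $\lambda$, by uniqueness of the minimizer. By (22), it tends to zero as $\lambda\to\infty$. There are two cases.

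*Case 1: $\delta=1$ for some $\lambda$.* The density of $\omega$ at $t$ is then at most $\mathsf G(t)/\mu$. On $[0,\infty)$ the function $|\ell'|$ is bounded and integrable, and on $(-\infty,0]$ it grows at most exponentially. Hence
$$\|u\|_2^2\le\frac1\mu\int\mathsf G(t)\,\ell'(t)^2\,dt\le\frac C\mu .$$
For a monotone loss, $u_\tau\ge0$ is nonincreasing in $\tau$, while $\tau u_\tau$ is nondecreasing.

- If $\tau\ge1$, the first identity in (21) gives $\mu\ge\alpha\sqrt{2/\pi}\,\mathbb Eu_1(g)=c\alpha$.
- If $\tau\le1$, the second gives $1/\mu\le C/\sqrt{\alpha\mu}$, so again $\mu\ge c\alpha$.

*Case 2: $\delta<1$ for all $\lambda$.* Testing $\mathcal L$ at $\delta=0$ and large $\mu$ shows that its minimum tends to zero as $\lambda\to0$. Since $\ell(2a)>0$, (22) gives $\mathbb P(\mathcal P_\tau(\omega)\le2a)\to0$. By (22) and (23),
$$\frac1\alpha\ge a^2\Big(\frac c{1+\mu}-o(1)\Big).$$
So $1+\mu\ge c\alpha$ for small $\lambda$.

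In both cases $\delta/\mu\le C/\alpha$ for large $\alpha$.

**Non-monotone losses.** Now $\ell(t)\ge c|t|-C$. By (22), $\mathbb E|\omega|\le C+\delta/\sqrt\alpha$. Since $\mathbb E|\omega|\ge c(\mu+\delta)$, we get $\mu+\delta\le C$ for large $\alpha$, uniformly in $\lambda$.

By (22) and (23), $\mathcal P_\tau(\omega)\le2a$ with probability at least $c$. Hence $\|u\|_2\ge c$. The growth condition gives $\|u\|_2\le C$ and $\mathbb Eu_\tau(\delta g)\le C$. Thus (21) gives
$$\delta/\mu\ge c\,\alpha^{-1/2}\qquad\text{for every }\lambda .$$

Finally let $\lambda\to\infty$. Then $\delta\to0$, and $\tau=\delta/(\sqrt\alpha\|u\|_2)\to0$. Therefore $\mathcal P_\tau(\delta g)\to0$. Fatou's lemma, with the bound $|u_\tau|\le|\ell'|$, gives
$$\liminf\mathbb Eu_\tau(\delta g)\ge|\ell'(0^+)| .$$
By (21), $\delta/\mu\le C\alpha^{-1/2}$ for large $\lambda$. ∎
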